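# Large Random Hopfield Networks Can Be Cycle-Free Only When Memorizing 1, 2, 3, 4 or 6 Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Under synchronous updates, each of the $2^N$ states of a Hopfield Neural Network (HNN) reaches a fixed point or a 2-cycle. A recent analysis of the Rectified Update Rule found that parity can remove every cycle when one or two messages are memorized. We ask for which numbers $M$ of random messages this can happen. The answer is **$M\in\{1,2,3,4,6\}$**. For the appropriate parity of $N$, the probability of having no cycle tends to $1$, $1/2$, $3/4$, $3/8$ and an explicit Gaussian constant near $0.02$, respectively. In all other cases it tends to zero, uniformly in $M$. The classification follows from **two theorems**. The first treats each fixed $M\ge3$: only symmetric-cycles survive, and parity decides whether the cycle ratio is an explicit multiple of $N^{-M/2}$ or at most exponentially small. The second produces a cycle whenever $M\to\infty$, at any rate. Full proofs are in the Appendix.

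## 1 Introduction

An associative memory should settle on an answer. The HNN (Hopfield, 1982) does so under asynchronous updates. Under the synchronous updates of Little (1974), it may instead oscillate with period two (Goles & Olivos, 1980).

The paper *Decoding the Symmetry of Evolution Landscapes in Hopfield Neural Networks via Rectified Update Rule In-Depth Analysis*, cited below as [S], counts the oscillating states for one and two messages. Two of its counts are zero. With one message there is no cycle if $N$ is odd. With two there is no cycle if $N$ is even and their Hamming distance is odd.

This suggests a question: **for which numbers of messages can parity make every state converge?** Statistical-mechanics results on macroscopic overlaps (Amit et al., 1985) and on the average number of cycles (Fontanari, 1997) do not decide it. Our contributions are as follows.

- For each fixed $M\ge3$, we show that the self-cycles and hetero-cycles of [S] disappear, and we derive a **parity law** for the cycle ratio.
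- We identify three further cases, **$M=3,4,6$**, in which a random network has no cycle with positive limiting probability, and we compute these probabilities.
- We prove that the list is **complete at every load**, including $M$ proportional to or much larger than $N$.

## 2 Rectified Update Rule

Messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ define the weight matrix $W=\sum_\mu\xi^\mu(\xi^\mu)^\top-MI$. In state $V=(v_i)$, neuron $i$ receives the input $X_i=(WV)_i$. Under the Rectified Update Rule, all neurons simultaneously take the sign of their input, and a neuron with zero input keeps its state. This is the ordinary sign rule for the symmetric matrix $W+I/2$, so every trajectory ends in a fixed point or a 2-cycle (Goles & Olivos, 1980).

Following [S], a cycle $V\leftrightarrow-V$ is a *symmetric-cycle*, any other 2-cycle is a *self-cycle*, and a trajectory that falls into a self-cycle from outside is a *hetero-cycle*.

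**Definition 1** (Cycle-free network). *The cycle ratio $\rho$ is the fraction of the $2^N$ states that never reach a fixed point. The network is cycle-free if $\rho=0$. We write $p(N,M)$ for the probability of this event.*

Throughout, the messages are independent and uniform. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$.

Define the *signature* $a_i=(\xi^1_i,\dots,\xi^M_i)$ of neuron $i$ and the *overlap* $m(V)=\sum_iv_ia_i$. Then

$$\text{neuron } i \text{ flips}\iff h_i(V):=-v_iX_i=M-v_i\,a_i\cdot m(V)>0.\tag{1}$$

Since $h_i(-V)=h_i(V)$, a state lies on a symmetric-cycle exactly when all its $h_i$ are positive.

## 3 Theoretical Results When Memorizing a Fixed Number of Messages

### 3.1 Preparation

Let $\omega_\mu=\prod_i\xi^\mu_i$ be the *parity* of message $\mu$. The vector $\omega$ is uniform and is independent of any $N-1$ of the signatures. It splits the messages into groups $G_+$ and $G_-$. Two messages lie in the same group exactly when their Hamming distance is even. Put $w=\min(|G_+|,|G_-|)$.

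Let $r_\mu$ be the Hamming distance from $V$ to $\xi^\mu$. Then $m_\mu=N-2r_\mu$ and $(-1)^{r_\mu}=\omega_\mu\prod_iv_i$. Hence every overlap is *admissible*, meaning that it belongs to

$$\mathcal A=\begin{cases}\{z\in\mathbb Z^M: z\equiv\pm\omega \pmod 4\},&N\text{ odd},\\ \{2u:\ u\in\mathbb Z^M\text{ is odd exactly on }G_+\text{ or exactly on }G_-\},&N\text{ even}.\end{cases}$$

This set is a coset of $2L$, where $L$ is the lattice of integer vectors whose coordinates all have the same parity.

By (1), any state with $\|m\|_1<M$ lies on a symmetric-cycle. Parity may rule out all such overlaps.

**Definition 2** (Parity obstruction). *The network is unobstructed if $N$ is even and $w<M/2$. Otherwise it is obstructed of order $k$, where $k=M$ for odd $N$ and $k=M/2$ for even $N$.*

In an obstructed network, every admissible vector has the form $(M/k)u$, where $u$ has exactly $k$ odd coordinates. Its $\ell_1$ norm is therefore at least $M$.

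### 3.2 The Parity Law

Let $T=\{c\in\{\pm1\}^3:c_1c_2c_3=1\}$, and let $Y,Y'$ be independent standard Gaussian vectors in $\mathbb R^3$. Define

$$q=\Pr\Big(\|Y'\|_\infty\le\max_{c\in T}c\cdot Y\Big),$$

$$\kappa_{M,w}=\#\{u\in\mathbb Z^M:\ \|u\|_1<M/2,\ u_\mu\text{ is odd exactly for }\mu\le w\}.$$

Clearly $0<q<1$. Numerical quadrature gives $q\approx0.73$; no proof uses this decimal value.

**Theorem 1** (Cycles for a fixed number of messages). *Fix $M\ge3$. There is $\gamma>0$ such that w.h.p. every 2-cycle is a symmetric-cycle and the following statements hold.*

1. *If the network is unobstructed, then*
$$\rho=\Big(\frac{\kappa_{M,w}}2+o(1)\Big)\Big(\frac8{\pi N}\Big)^{M/2}.\tag{2}$$
2. *If it is obstructed of order $k$, then $\rho\le e^{-\gamma N}$. Moreover, $\rho=0$ if $k=2$, and $\rho>0$ if $k\ge4$.*

*Conditionally on an obstruction of order 3, the probability that $\rho=0$ tends to $3/4$ for $M=3$ and to $(1-q)^2$ for $M=6$.*

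*Proof.* See Appendix A.1. ∎

**Corollary 1** (Probability of being cycle-free). *Fix $M$, and let $N\to\infty$ through odd or through even values. Then $p(N,M)$ tends to the following limit.*

| $M$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $N$ odd | $1$ | $0$ | $3/4$ | $0$ | $0$ | $0$ | $0$ |
| $N$ even | $0$ | $1/2$ | $0$ | $3/8$ | $0$ | $\frac5{16}(1-q)^2$ | $0$ |

*Proof.* The first two columns follow from Theorem 1 and Corollary 2 of [S]. For the others, apply Theorem 1 above. Note that $\kappa_{M,w}\ge1$ when $w<M/2$, and that $\Pr(w=M/2)$ equals $3/8$ for $M=4$ and $5/16$ for $M=6$. ∎

## 4 Theoretical Results When Memorizing a Growing Number of Messages

Flipping neuron $i$ alone changes $|m|^2$ by $4h_i$. Thus the states on symmetric-cycles are the strict local minima of $|m|^2$. A minimum always exists, so a network can be cycle-free only because of ties. The next theorem shows that ties do not suffice when there are many messages.

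**Theorem 2** (Cycles for a growing number of messages). *If $M=M(N)\to\infty$, at any rate, then w.h.p. the network has a 2-cycle.*

*Proof.* See Appendix A.2. ∎

**Corollary 2** (Complete classification). *Let $p_*(N,M)$ be the entry of the table in Corollary 1. Then*

$$\sup_{M\ge1}\,|p(N,M)-p_*(N,M)|\longrightarrow0\qquad(N\to\infty).$$

*Proof.* Any sequence of pairs $(N,M)$ with $N\to\infty$ has a subsequence on which the parity of $N$ is constant and $M$ is either constant or divergent. Apply Corollary 1 or Theorem 2. ∎

## 5 Examples

**Three messages.** Up to sign, there are four possible signatures, which divide the neurons into four classes. For odd $N$, one class size differs in parity from the other three. The proof of Theorem 1 shows that w.h.p. a cycle exists exactly when this class is the smallest. This explains the value $3/4$.

For instance, take the signatures in $T$ with multiplicities $(n,n+1,n+1,n+1)$. The weights are $3$ within a class and $-1$ between classes. The all-plus state has inputs $-6$ and $-2$, so it lies on a symmetric-cycle.

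**Four messages.** Let $N$ be even, and suppose exactly two messages contain an odd number of $-1$ entries. Then w.h.p. all $2^N$ states converge. Changing one bit of one message gives $w=1$, and (2) then gives $\rho\sim64/(\pi N)^2$.

**Five messages.** For even $N$ and $w=0,1,2$, the constants $\kappa_{5,w}$ are $11,2,4$. For odd $N$, cycles exist but attract an exponentially small fraction of the states.

## 6 Conclusion

The two cycle-free cases found in [S] belong to a list of exactly five. For every other fixed $M$, parity can make cycles exponentially rare, but w.h.p. it does not remove them.

The results have two limitations. They are asymptotic and concern random messages. Also, for growing $M$ we prove that cycles exist but do not determine the cycle ratio.

# Appendix

## A Proofs of the Main Text

We write $S_n$ for a sum of $n$ independent uniform signs, and $|\cdot|$ for the Euclidean norm.

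### A.1 Proof of Theorem 1

Constants in this subsection depend on $M$. Replacing $(a_i,v_i)$ by $(-a_i,-v_i)$ changes neither $m$ nor any $h_j$. We may therefore treat neurons whose signatures agree up to sign as one *class* with a common signature $c$. W.h.p. all class sizes satisfy

$$n_c=2^{1-M}N+O(\sqrt N\log N),$$

and we assume this below. In particular, $n_c\ge2^{-M}N$.

**Step 1: Every cycle is symmetric.** Let $V\leftrightarrow V'$ be a self-cycle. Let $D$ be its set of oscillating neurons and $I$ the complement. Both sets are nonempty.

No class meets both sets. Otherwise an oscillating neuron and a static neuron with the same signature would have equal states in one of $V,V'$, and (1) would treat them alike. Also, the neurons of a static class $c$ satisfy $v_i\,c\cdot m\ge M$, so they share one state $\varepsilon_c$. Put

$$s=\sum_{c\text{ static}}n_c\varepsilon_cc,\qquad d=\sum_{i\in D}v_ia_i.$$

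The two overlaps are $s+d$ and $s-d$. For $i\in D$, applying (1) at both states gives $v_ia_i\cdot d+|a_i\cdot s|<M$. Summing over $D$ yields

$$|d|^2+\sum_{i\in D}|a_i\cdot s|<MN.$$

Hence $|c_0\cdot s|\le M2^M$ for every oscillating class $c_0$.

Since the cube is connected, some oscillating class $c_0$ and some static class $c_1$ have adjacent signatures, up to sign. Then $|c_0\cdot c_1|=M-2\ne0$.

There are boundedly many choices of static classes, signs $\varepsilon_c$ and such a $c_0$. For each choice, $c_0\cdot s$ is a sum of $N$ i.i.d. bounded variables, one per neuron. These variables are nonconstant, since they vanish on class $c_0$ but not on class $c_1$. By the central limit theorem, $\Pr(|c_0\cdot s|\le M2^M)\to0$. So w.h.p. there is no self-cycle, which we assume from now on.

**Step 2: Almost all cycling states have $\|m\|_1<M$.** The function $F(V)=\|WV\|_1$ never decreases along a trajectory. Indeed, if $V'$ succeeds $V$, then
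$$F(V)=V'^\top WV=V^\top WV'\le F(V').$$
On a symmetric-cycle, $F=\sum_ih_i=MN-|m|^2\le MN$.

Every state of a trajectory ending in a cycle therefore satisfies $\sum_i|a_i\cdot m|\le F+MN\le2MN$. Some class has $|c\cdot m|=\|m\|_1$, so $\|m\|_1\le K:=M2^{M+1}$ along the whole trajectory.

Let $V$ be such a state, $V'$ its successor, and $I$ the set of neurons that do not flip. Then $m(V)+m(V')=2\sum_{i\in I}v_ia_i$. Taking the inner product with $m(V)$ and using (1) gives $M|I|\le K^2$.

If $\|m(V)\|_1\ge M$, choose $c$ with $c\cdot m(V)\ge M$. Every neuron with $v_ia_i=c$ belongs to $I$. Thus all but $K^2$ neurons of this class have the same state. The fraction of states having such a class is at most $2^M(N+1)^{K^2}2^{-N/2^M}$. Consequently, for uniform $V$ and some $\gamma>0$,

$$0\le\rho-\Pr\nolimits_V\big(\|m(V)\|_1<M\big)\le e^{-\gamma N}.\tag{3}$$

In an obstructed network the probability in (3) is zero, so $\rho\le e^{-\gamma N}$.

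**Step 3: The unobstructed case.** The signatures generate $L$, which has covolume $2^{M-1}$. Let $L^*$ be its dual lattice. For $z\in\mathcal A$, Fourier inversion gives

$$\Pr\nolimits_V(m(V)=z)=\frac{2^{M-1}}{\pi^M}\int_{\mathbb R^M/\pi L^*}e^{-\mathrm i\theta\cdot z}\prod_c\cos(\theta\cdot c)^{n_c}\,d\theta .$$

On this torus the integrand has modulus 1 only at $\theta=0$. Moreover, $N^{-1}\sum_cn_ccc^\top\to I$. For bounded $z$, Laplace's method evaluates the integral as $(1+o(1))(2\pi/N)^{M/2}$. The probability is therefore $(\frac12+o(1))(8/\pi N)^{M/2}$.

Exactly $\kappa_{M,w}$ admissible vectors have $\ell_1$ norm below $M$. Together with (3), this proves (2).

**Step 4: Order 2.** Here $M=4$ and $m=2u$, where $u$ has two odd coordinates. So each $v_ia_i\cdot m$ is a multiple of 4. On a symmetric-cycle each is less than 4, hence nonpositive. But their sum is $|m|^2>0$. There is no symmetric-cycle, and Step 1 gives $\rho=0$.

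**Step 5: Order at least 4.** We first make an observation valid for all $k\ge3$. Let $z=(M/k)u$ be admissible, where $u\in\{0,\pm1\}^M$ has support $G$ of size $k$. Such a $z$ exists by the description of $\mathcal A$. Call a signature $a$ *free* if $|a\cdot u|<k$. By (1), a state with overlap $z$ lies on a symmetric-cycle exactly when

$$v_i\,a_i\cdot u=-k\quad\text{for every neuron that is not free.}\tag{4}$$

The free signatures generate $L$. To see this, fix $\mu$ and pick two coordinates in $G\setminus\{\mu\}$. A signature that agrees with $u$ on one and disagrees on the other is free, and stays free when coordinate $\mu$ is flipped. This generates each $2e_\mu$, and these vectors together with any one signature generate $L$. In particular, every $y\in L$ is an integer combination of free signatures with coefficients $O(|y|)$.

Now let $k\ge4$. Since $\mathbb E|S_k|\ge3/2$ and $k2^{1-k}\le1/2$,

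$$\lambda:=\frac{k2^{1-k}}{\mathbb E|S_k|-k2^{1-k}}\le\frac12.$$

Put $g(a)=\lambda\operatorname{sgn}(a\cdot u)$ for free $a$, and $g(a)=-\operatorname{sgn}(a\cdot u)$ otherwise, with $\operatorname{sgn}0=0$. For uniform $a$, symmetry makes $\mathbb E[g(a)a]$ a multiple of $u$. The choice of $\lambda$ makes it orthogonal to $u$. Hence it is zero.

Choose a state whose class sums $t_c=\sum_{i\in c}v_i$ equal $n_cg(c)$ on non-free classes and are within 1 of $n_cg(c)$ on free classes. It satisfies (4), and its overlap has norm $O(\sqrt N\log N)$.

The difference between this overlap and $z$ lies in $2L$. We remove it by changing the free sums $t_c$ by even integers of size $O(\sqrt N\log N)$. There is room to do so, because $|t_c|\le n_c/2+1$ on free classes. The resulting state has overlap $z$ and satisfies (4), so $\rho>0$.

**Step 6: Order 3.** Suppose $V$ lies on a symmetric-cycle, with overlap $z=(M/3)u$. Each $v_ia_i\cdot u$ is odd and less than 3. It is therefore at most 1 if $|a_i\cdot u|=1$, and at most $-3$ otherwise. The sum of these numbers is $z\cdot u>0$.

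If some $|u_\mu|\ge2$, flipping $a_\mu$ changes $a\cdot u$ by at least 4. At most half of all signatures then have $|a\cdot u|=1$, and the sum is at most $(-1+o(1))N$, a contradiction.

Thus $u\in\{0,\pm1\}^M$, with a support $G$ of size 3. Replacing $V$ by $-V$ if necessary, we may assume $u_G\in T$. For $M=3$, exactly one such $u$ is admissible, namely one of $\pm\omega$. For $M=6$, the support is $G_+$ or $G_-$, and all four choices of $u_G$ are admissible for each.

Define

$$b_i=-\Big(\prod_{\mu\in G}a_{i\mu}\Big)a_i,\qquad B^G=\sum_ib_i.$$

The restriction of $b_i$ to $G$ lies in $-T$. So $b_i\cdot u$ equals $1$ for free neurons and $-3$ for the others. By (4), a symmetric-cycle with overlap $z$ exists exactly when

$$\tfrac12(B^G-z)\text{ is the sum of the }b_i\text{ over some set of free neurons.}\tag{5}$$

Let $\mathcal K_u$ be the cone generated by the possible free values $b$ of $b_i$. These values restrict to $-c$ on $G$, with $c\in T\setminus\{u_G\}$, and have arbitrary signs elsewhere. If $y_G=-\sum_{c\ne u_G}\alpha_cc$, then $u\cdot y=\sum_c\alpha_c$ and $c\cdot y_G=u\cdot y-4\alpha_c$. Therefore

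$$\mathcal K_u=\Big\{y:\ u\cdot y=\max_{c\in T}c\cdot y_G,\quad |y_\mu|\le u\cdot y\ \text{ for }\mu\notin G\Big\}.$$

Put $y=\frac12(B^G-z)$. This lies in $L$, because $B^G$ is an overlap. Condition (5) requires $y\in\mathcal K_u$.

Conversely, suppose $y-K'\sum_bb\in\mathcal K_u$, where the sum runs over the free values and $K'$ is a large integer constant. Write this vector as a nonnegative combination of the free values, and round the coefficients down. The remainder lies in $L$ and is bounded independently of $K'$. By Step 5 it is an integer combination of the free values with coefficients at most $K'$ in absolute value.

Hence $y$ is a nonnegative integer combination of the free values. The coefficients add up to $u\cdot y=O(\sqrt N\log N)$, so every class has enough neurons, and (5) holds. We conclude that (5) is equivalent to $B^G\in\mathcal K_u$, unless $B^G$ lies within a bounded distance of the boundary of that cone.

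Now condition on $\omega$. The signatures $a_1,\dots,a_{N-1}$ remain independent and uniform. Up to sign, the coordinates of $b_i$ are distinct nonconstant monomials in $a_i$, so they are orthonormal with mean zero. For $M=6$, all twelve monomials arising from $G_+$ and $G_-$ are distinct. Thus the vectors $B^G/\sqrt N$ converge jointly in law to independent standard Gaussians, and the cone boundaries are negligible.

- For $M=3$, the four cones have equal Gaussian measure and only one is admissible. A cycle exists with limiting probability $1/4$.
- For $M=6$, the union of the four cones for each group has Gaussian measure $q$. No cycle exists with limiting probability $(1-q)^2$.

This proves Theorem 1. For the first example in Section 5, note that $c\cdot B^G=N-4n_c$ for $c\in T$, and that $\pm\omega$ is the class whose size has the exceptional parity. ∎

### A.2 Proof of Theorem 2

Constants in this subsection are absolute. We prove four lemmas and then treat three ranges of $M$. Write $\beta_n(t)=\Pr(S_n=t)$. For $|t|\le n/2$ with $t\equiv n\pmod2$, Stirling's formula gives

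$$\beta_n(t)=\sqrt{\frac2{\pi n}}\exp\Big(-\frac{t^2}{2n}+O\Big(\frac1n+\frac{t^4}{n^3}\Big)\Big).\tag{6}$$

Let $\eta$ be uniform on $\{\pm1\}^n$ subject to a prescribed value of $\prod_i\eta_i$. For a fixed sign vector $x$, the variable $x\cdot\eta$ lies in one residue class modulo 4. On that class, $\Pr(x\cdot\eta=z)=2\beta_n(z)$.

**Lemma A.1** (Two overlaps). *Let $x,y$ be sign vectors with $x\cdot y=sn$ and $|s|\le1/2$. If $|z|,|z'|\le R\le n/8$, then*

$$\Pr(x\cdot\eta=z,\ y\cdot\eta=z')\le\Pr(x\cdot\eta=z)\Pr(y\cdot\eta=z')\exp\Big(s^2+\frac{szz'}n+\frac Cn+\frac{CR^4}{n^3}\Big).$$

*Proof.* Assume the left side is nonzero. Splitting the coordinates according to whether $x$ and $y$ agree shows that it equals

$$2\,\beta_{n(1+s)/2}\Big(\frac{z+z'}2\Big)\,\beta_{n(1-s)/2}\Big(\frac{z-z'}2\Big).$$

Divide by $4\beta_n(z)\beta_n(z')$ and apply (6). The prefactor is $(1-s^2)^{-1/2}\le e^{s^2}$. Since $1/(1\pm s)\ge1\mp s$, the main term of the exponent satisfies

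$$\frac{z^2+z'^2}{2n}-\frac{(z+z')^2}{4n(1+s)}-\frac{(z-z')^2}{4n(1-s)}\le\frac{szz'}n.\qquad∎$$

The next lemma is a weighted form of the parity-conditioned second moment method of Potukuchi (2018) and Altschuler & Niles-Weed (2021).

**Lemma A.2** (Hitting a target). *Take $M$ independent messages of length $n\to\infty$, each uniform given its parity. Consider the states with $\prod_iv_i=\sigma$, for a fixed sign $\sigma$. For each $\mu$, let $A_\mu\subset[-\sqrt n,\sqrt n]$ consist of at least $\ell\ge1$ integers from the residue class of $m_\mu$ modulo 4. Suppose the mean of each $A_\mu$ has absolute value at most $B$, where $B\ge1$, and that*

$$MB^2=o(n),\qquad M\log(2\sqrt n/\ell)=o(n).$$

*Then*

$$Z:=2^{1-n}\sum_{V:\,\prod v_i=\sigma}\ \prod_\mu f_\mu(m_\mu(V))\to1\ \text{ in probability},\qquad\text{where } f_\mu(z)=\frac{\mathbf 1[z\in A_\mu]}{2|A_\mu|\beta_n(z)}.$$

*Proof.* Each factor has mean 1, so $\mathbb EZ=1$. Let $V\cdot V'=sn$. If $|s|\le1/2$, Lemma A.1 and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give

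$$\mathbb E\big[f_\mu(m_\mu(V))f_\mu(m_\mu(V'))\big]\le\exp\big(2s^2+(B^2+C)/n\big).$$

For every $s$, this expectation is at most $\max f_\mu\le C\sqrt n/\ell$.

For a uniform pair $V,V'$ from the sum, $sn$ is distributed as $S_n$ conditioned on an event of probability $1/2$. Therefore $\Pr(|s|>1/2)\le4e^{-n/8}$, and

$$\mathbb E\,e^{2Ms^2}-1\le2\big((1-4M/n)^{-1/2}-1\big)=o(1).$$

It follows that $\mathbb EZ^2\le1+o(1)+4e^{-n/8}(C\sqrt n/\ell)^M=1+o(1)$. ∎

In the next two lemmas, assume $M\ge N/\sqrt{\log N}$, and let $a$ be uniform on $\{\pm1\}^M$. Put

$$H=\sqrt M\log N,\qquad\tau=\lceil M^{0.8}\rceil.$$

Call $m\in\mathbb Z^M$ *spread* if, for every set of at most $N^{0.45}$ integers, fewer than $M/2$ coordinates of $m$ take values in that set.

We use the following case of the inequality of Halász (1977). *If $d_1,\dots,d_n$ are nonzero integers and no absolute value occurs more than $K$ times, then for independent uniform signs $\varepsilon_t$,*

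$$\sup_x\Pr\Big(\sum_t\varepsilon_td_t=x\Big)\le CKn^{-3/2}.\tag{7}$$

**Lemma A.3** (One tie). *Let $m$ be spread and $b\in\{\pm1\}^M$. There is a set $J$ of $2\tau$ coordinates such that every event $\mathcal E$ determined by $a\cdot b$ and $(a_\mu)_{\mu\notin J}$ satisfies*

$$\Pr(a\cdot m=0,\ \mathcal E)\le N^{-0.85+o(1)}\Pr(\mathcal E)+e^{-\tau/8}.$$

*Proof.* Let $K=\lceil8\tau N^{-0.45}\rceil$. We choose $\tau$ disjoint pairs $(\mu,\nu)$ whose differences $d=b_\mu m_\mu-b_\nu m_\nu$ are nonzero, with no absolute value used more than $K$ times.

This can be done greedily. Given an unused $\nu$, at most $1+\tau/K$ values of $|d|$ are forbidden. These exclude at most $4(1+\tau/K)\le N^{0.45}$ values of $m_\mu$. At least $M/2-2\tau>0$ choices of $\mu$ remain. Let $J$ be the union of the pairs.

Condition on the coordinates outside $J$ and on $a_\mu b_\mu+a_\nu b_\nu$ for every pair. This determines $\mathcal E$. Except with probability $e^{-\tau/8}$, at least $\tau/4$ of the pair sums vanish. Those pairs contribute independent terms $\pm d$ to $a\cdot m$, and all other contributions are fixed. By (7), the conditional probability that $a\cdot m=0$ is

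$$O(K\tau^{-3/2})=O(M^{-0.4}N^{-0.45})\le N^{-0.85+o(1)}.\qquad∎$$

**Lemma A.4** (Two ties). *Let $m$ be spread. Let $b_1,\dots,b_{N-1}$ be sign vectors with $|b_j\cdot b_l|\le H$ for $j\ne l$, and let $g_1,\dots,g_{N-1}\ge0$. Then, uniformly in these data,*

$$\Pr\Big(a\cdot m=0,\ \max_j(a\cdot b_j-g_j)=0\Big)\le N^{-1.05+o(1)}.$$

*Proof.* We omit error terms that are smaller than every power of $1/N$. Call $j$ *soft* if $g_j\le H$. By Hoeffding's inequality, we may disregard the event that $a\cdot b_j\ge g_j$ for some non-soft $j$. Set

$$\Lambda=\sum_{j\text{ soft}}e^{-g_j^2/2M}.$$

*Suppose $\Lambda\le N^{1/4}$.* By (6),
$$\sum_{j\text{ soft}}\Pr(a\cdot b_j=g_j)\le C\Lambda/\sqrt M\le N^{-1/4+o(1)}.$$
Apply Lemma A.3 with $b=b_j$ and sum over the soft $j$. The result is at most $N^{-1.1+o(1)}$.

*Suppose $\Lambda>N^{1/4}$.* Take $J$ from Lemma A.3, for any $b$. Put

$$n=M-2\tau,\qquad\Delta=\sqrt M/\log N,\qquad Y_j=\sum_{\mu\notin J}a_\mu b_{j\mu}.$$

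We have $|a\cdot b_j-Y_j|\le\Delta$ for all $j$, except with the negligible probability $2Ne^{-\Delta^2/4\tau}$. The event in the lemma then implies that none of the events

$$\mathcal E_j=\{g_j+\Delta<Y_j\le g_j+2\Delta\},\qquad j\text{ soft},$$

occurs.

Condition on $\prod_{\mu\notin J}a_\mu$. Each of these intervals contains at least $\Delta/8$ possible values of $Y_j$. Also, $(g_j+2\Delta)^2/2n\le g_j^2/2M+O(1)$. Thus (6) gives

$$\sum_j\Pr(\mathcal E_j)\ge\frac{\Lambda}{C\log N}.$$

Outside $J$, two distinct vectors $b_j,b_l$ have normalized inner product $|s|\le(H+2\tau)/n=O(M^{-0.2})$. Lemma A.1 with $R=2H$ gives

$$\Pr(\mathcal E_j\cap\mathcal E_l)\le\big(1+O(M^{-0.2}\log^2N)\big)\Pr(\mathcal E_j)\Pr(\mathcal E_l).$$

By Chebyshev's inequality, the probability that no $\mathcal E_j$ occurs is at most

$$\frac{C\log N}{\Lambda}+O(M^{-0.2}\log^2N)\le N^{-0.2+o(1)}.$$

The same bound holds after removing the conditioning. This event depends only on coordinates outside $J$, so Lemma A.3 completes the proof. ∎

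We now prove Theorem 2. By passing to subsequences, it is enough to treat three cases.

**Case 1: $M\to\infty$ and $M\le\log^3N$.** Condition on $\omega$. For odd $N$, let $z=\omega$. For even $N$, let $z$ be twice the indicator of a parity group of size $w$. Then $z$ is admissible and $\|z\|_1\le M$.

Call neuron $i$ *forced* if $|a_i\cdot z|\ge M$. This has probability at most $2^{1-M/2}$. Reserve the first $n=M^4$ neurons, and put $N'=N-n$. W.h.p. the following hold:

- no reserved neuron is forced, by a union bound;
- at most $N'/(4M)$ other neurons are forced, by Markov's inequality;
- $\sum_{i>n}a_ia_i^\top\succeq(N'/2)I$, because its off-diagonal entries are at most $\sqrt N\log N$ in absolute value.

For each forced $i>n$, set $v_i=-\operatorname{sgn}(a_i\cdot z)$. Let $f$ be the sum of the corresponding $v_ia_i$. For every unit vector $\theta$, we have $|a_i\cdot\theta|\ge(a_i\cdot\theta)^2/\sqrt M$, and therefore

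$$\sum_{i>n\text{ unforced}}|a_i\cdot\theta|\ge\frac{N'}{2\sqrt M}-\frac{N'}{4\sqrt M}\ge|f|.$$

By the separation theorem, $-f=\sum x_ia_i$ for some coefficients $x_i\in[-1,1]$, indexed by the unforced $i>n$. As in Beck & Fiala (1981), take a vertex of the solution polytope. At most $M$ of its coordinates lie in $(-1,1)$, and we round these to the nearest sign. All unreserved neurons now have states, and their overlap $e$ satisfies $\|e\|_\infty\le M$.

These choices depend only on $\omega$ and the unreserved signatures. Given those data, the reserved parts of the messages are independent and uniform with prescribed parities. The vector $z-e$ is admissible for the reserve.

Apply Lemma A.2 with $A_\mu=\{z_\mu-e_\mu\}$, $\ell=1$ and $B=M+2$. W.h.p. some state of the reserve has overlap $z-e$. The full state then has overlap $z$, and every $h_i$ is positive. It lies on a symmetric-cycle.

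**Case 2: $\log^3N\le M\le N/\sqrt{\log N}$.** Condition on $\omega$, and put $R=\sqrt M/\log N$. Apply Lemma A.2 with $n=N$ and $\sigma=1$, taking $A_\mu$ to be all integers of the required residue class in $[-R,R]$. Its hypotheses hold with $B=2$ and $\ell=R/4$.

Let $Z'$ be the part of $Z$ contributed by states with some $h_i\le0$. Then $\mathbb EZ'$ is an average, over $V$ and $z\in\prod_\mu A_\mu$, of

$$\Pr\big(v_ia_i\cdot z\ge M\text{ for some }i\ \big|\ m(V)=z\big).$$

Under this conditioning, the $M$ coordinates of $v_ia_i$ are independent, with means $z_\mu/N$. Hence $v_ia_i\cdot z$ has mean $|z|^2/N\le M/2$. Hoeffding's inequality gives

$$\mathbb EZ'\le Ne^{-M/(8R^2)}=Ne^{-(\log N)^2/8}\to0.$$

So w.h.p. $Z-Z'>0$, and a symmetric-cycle exists.

**Case 3: $M\ge N/\sqrt{\log N}$.** W.h.p. $|a_j\cdot a_l|\le H$ for all $j\ne l$. Also, w.h.p. every overlap of every network obtained by deleting one neuron is spread. Indeed, the coordinates of a fixed state's overlap are independent, with atoms of size $O(N^{-1/2})$. The failure probability is therefore at most

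$$N2^N(2N+1)^{N^{0.45}}\,2^M\,(CN^{-0.05})^{M/2}\to0.$$

For each $i$, choose a state $U^i=(u_j)_{j\ne i}$ minimizing $|m|^2$ in the network without neuron $i$, by a rule that does not use $a_i$. Let $m^i$ be its overlap. For this $i$, put

$$b_j=u_ja_j,\qquad g_j=M-b_j\cdot m^i.$$

Minimality gives $g_j\ge0$, and $a_i$ is independent of all these data. Apply Lemma A.4 and take a union bound. W.h.p. there is no $i$ and no sign $\varepsilon$ such that

$$a_i\cdot m^i=0\quad\text{and}\quad\max_{j\ne i}(\varepsilon a_i\cdot b_j-g_j)=0.\tag{8}$$

Now let $V$ minimize $|m|^2$ in the full network. All $h_i(V)$ are nonnegative. If all are positive, then $V$ lies on a symmetric-cycle.

Otherwise $h_i(V)=0$ for some $i$. This means that $a_i$ is orthogonal to $m(V)-v_ia_i$, so

$$|m(V)|^2=|m(V)-v_ia_i|^2+M\ge|m^i|^2+M.$$

Let $V_+$ and $V_-$ extend $U^i$ by $v_i=+1$ and $v_i=-1$. Their squared overlap norms are $|m^i|^2+M\pm2a_i\cdot m^i$, and neither is below $|m(V)|^2$. Hence $a_i\cdot m^i=0$, and both extensions are minimizers. In particular,

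$$h_i(V_\pm)=0,\qquad h_j(V_\pm)=g_j\mp a_i\cdot b_j\ge0\quad(j\ne i).$$

Since (8) fails for both signs, all these inequalities are strict. Thus, from $V_+$ and from $-V_-$, every neuron except $i$ flips. This gives the 2-cycle $V_+\leftrightarrow-V_-$ and proves Theorem 2. ∎

## B Related Works

### B.1 Convergence and Cyclic Dynamics

The closest work is [S], which supplies the three cycle types and the cases $M=1,2$. The monotone function in Step 2 is the standard energy for synchronous threshold networks (Goles et al., 1985). That theory also excludes cycles for positive definite weights, a condition that a matrix with zero diagonal cannot satisfy. Grouping neurons by signature is the sublattice method of van Hemmen & Kühn (1986).

Amit et al. (1985) compared the macroscopic behavior of the synchronous and asynchronous models for finitely many messages. Fontanari (1997) computed the average number of 2-cycles at proportional load. He found that cycles flipping every neuron dominate below a load of about $0.7$; see also the account in Metz & Theumann (2008). Theorem 1 shows that, for fixed $M\ge3$, a typical network has no other kind. Hwang et al. (2019) study average cycle counts for asymmetric weights. To our knowledge, the probability of being cycle-free had not been determined for any $M\ge3$.

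### B.2 Vector Balancing

Making $m(V)$ small is a vector balancing problem. Potukuchi (2018) and Altschuler & Niles-Weed (2021) bound the discrepancy of random matrices by the method adapted in Lemma A.2. Gupta et al. (2021) study local minima of the same Euclidean objective, and Hollom & Sorkin (2025) study parity effects in balancing unit vectors.

Our question requires more than a small overlap or a local minimum, both of which can exist in a cycle-free network. A symmetric-cycle needs a *strict* local minimum. Steps 4–6 decide when one exists for fixed $M$, and Lemma A.4 controls the ties at high load.
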